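\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\y}{\pmb{y}}
\newcommand{\cl}{\operatorname{cl}}

\title{On the Computational Limits of Exact Inference in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact inference asks for the label of every node of a graph, given noisy observations of its edges and possibly of its nodes. With a fixed number of labels, polynomial-time algorithms reach the information-theoretic limit on several families of random graphs. We ask whether they can do so on all graphs, and we find that the node observations decide the answer. Without node observations they cannot, assuming that sparse noisy parities are hard to learn. This holds for a single symmetric binary edge function on a constant number of labels, with uniformly random labels and independent noise. With node observations of any fixed strength $\rho>0$ they can: for every symmetric binary edge model and every graph, a polynomial-time algorithm succeeds with probability within $o(1)$ of the optimum. As $\rho$ decreases, the running time grows doubly exponentially in $\rho^{-2}\log(1/\rho)$. Under the subexponential form of the assumption, doubly exponential growth in $\rho^{-2}$ is necessary.
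\end{abstract}

\section{Introduction}

Structured prediction deals with outputs made of many interdependent labels, such as the tags of a sentence, the segments of an image or the communities of a network. Once a model has been learned, the labels must still be inferred from noisy evidence about single nodes and pairs of nodes. This paper concerns the computational cost of inferring all of them correctly.

\citet{globerson} introduced a generative model for this task, in which each edge of a known graph reports whether its two binary labels agree and each node reports its own label, all with independent noise. They and \citet{foster} gave efficient algorithms with small Hamming error, and \citet{heidari} allowed more than two labels. For exact inference, \citet{bello} analyzed a semidefinite program on graphs with good expansion. \citet{lee} derived necessary and sufficient conditions that ignore computation, in one regime with edge observations only and in another with node observations as well. Their error bound for maximum likelihood is much smaller than the one known for the semidefinite program. They therefore called for better algorithms, and they proposed categorical labels as the next case to study.

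Comparing two upper bounds does not show that a gap is unavoidable, and the available evidence suggests that it is not. Efficient algorithms attain the exact recovery threshold for noisy parities on Erd\H{o}s--R\'enyi graphs \citep{abbs,hwx} and for block models with a fixed number of communities \citep{abbesandon}. They also do so on geometric graphs, under identifiability conditions \citep{gaudio,hoeneveld}. Thresholds with node observations are known for block models \citep{saad,asadi}. On arbitrary graphs, \citet{csg} gave information-theoretic conditions, and \citet{ghkm} efficiently identified the corrupted binary parities outside a small set of edges, given polylogarithmic average degree. The familiar gaps for pairwise models concern partial recovery \citep{decelle} or a growing number of communities \citep{chenxu}.

We study arbitrary graphs and any fixed number of labels, and we obtain three results.
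\begin{enumerate}
\item With edge observations only, the gap is real under a standard cryptographic assumption (Theorem~\ref{thm1}). To our knowledge, this is the first such result for exact recovery from one fixed pairwise channel with uniform labels and independent noise.
\item Node observations of any fixed strength remove the gap, on every graph and for every edge model considered here (Theorem~\ref{thm3}). The algorithm matches the optimal success probability itself up to $o(1)$, at the same noise levels.
\item Between these cases, the worst-case running time is $\exp(\exp(\rho^{-2+o(1)}))$, where $\rho$ is the strength of a node observation (Theorems~\ref{thm2} and~\ref{thm3}).
\end{enumerate}

Section~\ref{sec2} sets up the problem. Sections~\ref{sec3} and~\ref{sec4} treat the two regimes, and Section~\ref{sec5} lists what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec2}

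\subsection{Exact Inference Problem}

Let $\G=(\mathcal V,\mathcal E)$ be a graph with $n\ge2$ nodes, and let $\Sigma$ be a set of $k\ge2$ labels. An \emph{edge model} is a symmetric matrix $F:\Sigma\times\Sigma\to(-1,1)$ with distinct rows. The true labeling $\y^*$ is uniform on $\Sigma^n$. Given $\y^*$, all observations are independent. Each edge $uv$ reports $X_{uv}\in\{-1,1\}$ with
\[
\EE[X_{uv}\mid\y^*]=F(y^*_u,y^*_v).
\]
Each node $v$ reports $c_v\in\Sigma$, which is $y_v^*$ with probability $\rho$ and is uniform on $\Sigma$ otherwise. Regime I is $\rho=0$ and Regime II is $\rho>0$.

If $F=(1-2p)f$ for a $\pm1$-valued \emph{edge function} $f$, then $X_{uv}$ is $f(y_u^*,y_v^*)$ flipped with probability $p$. The model of \citet{lee} has $f(a,b)=ab$ and $\rho=1-2q$, where $q$ is the node noise. A general $F$ describes a stochastic block model observed only on the pairs in $\mathcal E$.

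An algorithm knows $F$ and $\rho$, and it receives $\G$ and the observations as input. In Regime II it \emph{succeeds} if it outputs $\y^*$. In Regime I it may output $\alpha\circ\y^*$ for any \emph{automorphism} $\alpha$, that is, any permutation of $\Sigma$ with $F(\alpha a,\alpha b)=F(a,b)$. We write $P^*(\G)$ for the largest success probability of any estimator.

\subsection{Graph Terminology}

All graphs are simple and undirected. A set of nodes is \emph{independent} if it contains no edge. If $M$ nodes can be ordered so that each has at most $D$ later neighbors, then greedy selection finds an independent set of size at least $M/(D+1)$.

\subsection{Hardness Assumption}

In \emph{sparse learning parity with noise} (sparse LPN), a secret $\pmb s\in\FF_2^N$ is uniformly random. A sample consists of three independent uniform indices $i,j,l$ and the bit $s_i+s_j+s_l$, flipped with probability $N^{-\delta}$. The task is to find $\pmb s$ from $\lceil300N\log N\rceil$ samples with probability at least $1/3$.

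\begin{assumption}\label{lpn}
For some $\delta\in(0,1)$, this task cannot be solved for infinitely many $N$ by circuits of \textup{(a)} polynomial size or, in the stronger form, \textup{(b)} size $2^{N^\delta}$.
\end{assumption}

Assumptions of this kind go back to \citet{alekhnovich}. \citet{abw} use one with $\delta=0.2$ and many more samples, of order $N^{1.4}$. The three indices are often required to be distinct. This makes no difference, because the $O(\log N)$ samples with a repeated index can be simulated by exhaustive guessing. Some assumption is needed, since maximum likelihood is tractable if $\mathrm P=\mathrm{NP}$.

\subsection{Other Notation}

Logarithms are natural, and $\FF_2\subset\FF_4$ are the fields with two and four elements. Constants, including those in $O(\cdot)$, may depend on the edge model. They never depend on $\G$, $n$, $\rho$ or the accuracy $\epsilon$.

\section{Regime I: Edge Observations Only}\label{sec3}

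\subsection{Computational Lower Bound}

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{lpn}(a) holds, and fix $p\in(0,\frac12)$. There is a symmetric edge function $f$ on a constant number of labels such that the following holds in Regime I with $F=(1-2p)f$. For every polynomial-time algorithm there are connected graphs $\G_n$ with $n$ nodes such that
\[
P^*(\G_n)\to1,
\]
while the algorithm succeeds on $\G_n$ with probability less than $1/2$ for all large $n$. Under Assumption~\ref{lpn}(b), the same holds for running time $\exp(n^\gamma)$, for some $\gamma>0$.
\end{theorem}

Only the graph is chosen adversarially. All edges use the same channel, and the labels and the noise are fully random.

\subsection{Illustration}

The hard graphs are built from complete bipartite blocks of logarithmic size. The edges of a block reveal its labels up to a translation of the plane $\FF_4^2$. A typical node is moved by only one linear function of this translation. We choose $f$ so that one node from each side always determines the translation. The displacement of a third node is then a linear combination of the displacements of these two, so the block acts as a gate. A chain of gates computes a sparse linear equation, whose value is measured by a few noisy edges.

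The graph has no control over the labels. As a result, the coefficients of the gates are random, and rare labels disclose exact information about the variables of their chain. The reduction gives up these variables, and repeatedly gives up those of any chain that has become too short. A constant fraction of the variables survives, and their equations can be simulated from sparse LPN samples. See Appendices~\ref{a1}--\ref{a3}.

\section{Regime II: Edge and Node Observations}\label{sec4}

\subsection{Computational Lower Bound}

Weak node observations do not remove the hardness.

\begin{theorem}\label{thm2}
Let $F$ be as in Theorem~\ref{thm1}, and let $\rho=\rho(n)$. Under Assumption~\ref{lpn}(a), the conclusion of Theorem~\ref{thm1} holds in Regime II whenever $n^{-1/3}\le\rho\le(\log n)^{-1/2}$. Under Assumption~\ref{lpn}(b), there are $C,\gamma>0$ such that, whenever
\begin{equation}\label{range}
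C\log\log n\le\rho^{-2}\le\log n,
\end{equation}
it holds for every algorithm with running time at most $\exp(\exp(\gamma\rho^{-2}))$.
\end{theorem}

A block of size $B$ collects information of order $\rho^2B$ from its nodes. The construction needs $B$ of order $\log N$, so it can hide a secret of length $N=\exp(\Theta(\rho^{-2}))$.

\subsection{Tractable Algorithm}

\begin{theorem}\label{thm3}
Fix an edge model $F$ and $\bar\rho<1$. There are a constant $C$ and a deterministic algorithm with the following property. For every graph $\G$, every $\rho\in(0,\bar\rho]$ and every $\epsilon\in(0,\frac12)$, the algorithm succeeds with probability at least $P^*(\G)-\epsilon$ and uses at most
\[
n^{C\rho^{-5}}\cdot\exp\Big((2/\rho)^{C\rho^{-2}}+\epsilon^{-C}\Big)
\]
arithmetic operations.
\end{theorem}

The algorithm first guesses the labels of nodes with few informative edges and fixes those of nodes with far more than a neighbor has. Every other node takes a vote among its neighbors. The wrong votes lie in small clusters, whose locations are unknown. To correct them, the algorithm follows the maximizer of a penalized likelihood as the penalty decreases to zero. We show that every step of this path changes only one small cluster. See Appendix~\ref{a4}.

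\begin{corollary}[No Gap]\label{cor1}
For every edge model and every fixed $\rho\in(0,1)$, a polynomial-time algorithm succeeds with probability at least $P^*(\G)-o(1)$, uniformly over all graphs with $n$ nodes.
\end{corollary}

\begin{proof}
Take $\epsilon=(\log n)^{-1/C}$ in Theorem~\ref{thm3}.
\end{proof}

\textbf{Comparison to Earlier Algorithms.}
The guarantee of \citet{bello} requires a Cheeger constant that is large relative to the maximum degree. The sharp results cited in the introduction require a particular random graph. Corollary~\ref{cor1} assumes nothing about the graph, and it also applies when $P^*(\G)$ is bounded away from $0$ and $1$. In particular, in Regime II of \citet{lee}, with any fixed $p,q\in(0,\frac12)$, exact recovery takes polynomial time whenever it is possible at all.

\textbf{Tightness of the Upper and Lower Bounds.}
For the edge model of Theorem~\ref{thm1}, let $t$ be the least time in which an algorithm comes within $1/4$ of $P^*$ on all graphs with $n$ nodes. In the range \eqref{range}, under Assumption~\ref{lpn}(b),
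\[
\gamma\rho^{-2}\le\log\log t\le C'\rho^{-2}\log(1/\rho).
\]

\subsection{Illustration}

Table~\ref{tab} collects the bounds. On the hard graphs, $P^*$ tends to $1$ both for $\rho=0$ and for fixed $\rho>0$ (Lemma~\ref{recover}). Apart from resolving the automorphism, the node observations therefore help only with computation on these graphs.

\begin{table}[h]
\centering
\caption{Worst-case time to approach $P^*$. The lower bounds use Assumption~\ref{lpn}(b).}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Node observations & Running time\\
\midrule
$\rho>0$ fixed & $n^{O(1)}$\\
$\rho^{-2}=o(\log\log n/\log\log\log n)$ & $n^{O((\log\log n)^{5/2})}$\\
$C\log\log n\le\rho^{-2}\le\log n$ & $\exp(\exp(\rho^{-2+o(1)}))$\\
$\rho=0$ & $\exp(n^{\Theta(1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec5}

With categorical labels, the two regimes of exact inference differ in computational complexity. Edge observations alone can encode a cryptographically hard problem, whereas any fixed amount of node information makes nearly optimal inference tractable on every graph.

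Our edge function is specially constructed and has a large constant number of labels. Theorem~\ref{thm1} says nothing about the binary model or the model in which edges test equality, and the least number of labels that admits a gap is unknown to us. It is also open whether the factor $\log(1/\rho)$ can be removed from Theorem~\ref{thm3}, and whether its exponent of $n$ can be made independent of $\rho$. Finally, the loss $\epsilon$ is additive, so the theorem does not compare the rates at which small error probabilities decay.

\appendix
\section{Supplementary Material}

\subsection{Preliminaries: The Edge Function}\label{a1}

Write $\FF_4=\{0,1,\omega,\omega^2\}$, where $\omega^2=\omega+1$. For $g=(g_1,g_2)\in\FF_4^2$, let $\bar g=(g_2,g_1)$. Let $T$ be a large multiple of $4$. For $1\le t\le T$, define the \emph{slope} $m_t$ to be $0$ for even $t$ and $\omega$ for odd $t$, and put $\lambda_t(g)=g_1+m_tg_2$.

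The labels are the \emph{lines} $(t,x)$, with $1\le t\le T$ and $x\in\FF_4$, and the \emph{points} $[j,z]$, with $j\in\{0,1\}$ and $z\in\FF_4^2$. Thus $k=4T+32$, and a uniform label is a point with probability $\eta=32/k$. Lines with the same $t$ have the same \emph{kind}, and so do points with the same $j$. The symmetric function $f$ is defined by
\begin{align*}
f((t,x),(t',x'))=1&\iff t+t'>T,\\
f((t,x),[j,z])=1&\iff x=\lambda_t(\bar z)+j,\\
f([j,z],[j',z'])=1&\iff z'=\bar z\ \text{ and }\ jj'=0,
\end{align*}
and $f=-1$ otherwise. A vector $g\in\FF_4^2$ acts on labels by
\[
g\cdot(t,x)=(t,x+\lambda_t(g)),\qquad g\cdot[j,z]=[j,z+g].
\]
We call $\lambda_t(g)$, respectively $g$, the \emph{displacement} of the label.

\begin{lemma}\label{aut}
The rows of $f$ are distinct. Two permutations $\alpha,\beta$ of $\Sigma$ satisfy $f(\alpha a,\beta b)=f(a,b)$ for all $a,b$ if and only if $\alpha$ acts as $g$ and $\beta$ acts as $\bar g$ for some $g\in\FF_4^2$.
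\end{lemma}

\begin{proof}
The rows of $(t,x)$, $[0,z]$ and $[1,z]$ contain $4t+8$, $T+2$ and $T+1$ ones. These counts determine the kind. Two labels of the same kind are distinguished by a point $[0,z]$, so the rows are distinct. Substitution gives $f(g\cdot a,\bar g\cdot b)=f(a,b)$.

Conversely, $\alpha$ and $\beta$ preserve the counts and hence the kinds. The third rule, for the three pairs with $jj'=0$, gives a permutation $A$ of $\FF_4^2$ with $\alpha[j,z]=[j,Az]$ and $\beta[j,\bar z]=[j,\overline{Az}]$ for both $j$. Let $\alpha_t,\beta_t$ be the permutations induced on the coordinate $x$. The second rule gives
\begin{equation}\label{lines}
\alpha_t(\lambda_t(z)+j)=\lambda_t(Az)+j,\qquad
\beta_t(\lambda_t(\bar z)+j)=\lambda_t(\overline{Az})+j.
\end{equation}
So each $\alpha_t$ and $\beta_t$ commutes with adding $1$. Taking $t=2$ gives $Az=(\alpha_2(z_1),\beta_2(z_2))$. Taking $t=1$ then gives
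\[
\alpha_1(z_1+\omega z_2)=\alpha_2(z_1)+\omega\beta_2(z_2).
\]
Adding $1$ to $z_2$ shows that $\alpha_1$ also commutes with adding $\omega$, so it is a translation. Setting $z_2=0$ or $z_1=0$ shows that $\alpha_2$ and $\beta_2$ are translations. Hence $Az=z+g$ for some $g$, and \eqref{lines} gives the action on lines.
\end{proof}

\begin{fact}\label{gate}
For any labels $a$ and $b$, the displacement of $a$ under $g$ and that of $b$ under $\bar g$ together determine $g$. If $a$ and $b$ are lines of slopes $m$ and $r$, every pair $(x,x'')$ of displacements occurs. The displacement under $g$ of a line of slope $m'$ is then
\begin{equation}\label{gateeq}
x'=\frac{1+rm'}{1+rm}\,x+\frac{m+m'}{1+rm}\,x'' .
\end{equation}
\end{fact}

Indeed, the displacement of a point determines $g$ by itself. For two lines, the system $x=g_1+mg_2$, $x''=rg_1+g_2$ has determinant $1+rm\in\{1,\omega\}$. The coefficient of $x$ in \eqref{gateeq} is never zero.

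\subsection{Preliminaries: The Graphs}\label{a2}

Put $\theta=2\sqrt{p(1-p)}$, $b=\delta/(128\log\frac{1-p}{p})$ and $b'=b(1-\theta)$. We choose four constants in this order: a large multiple $\ell$ of $31$, a large $T$, a large $C_B$, and a small $\kappa\in(0,\frac12)$. Let $B=\lceil C_B\log N\rceil$ and $J=\lceil bk\log N\rceil$. Limits are taken as $N\to\infty$, uniformly in $n\ge N^2$.

The random graph $\G$ has $N$ nodes called \emph{variables}. Each variable $v$ \emph{owns} $\ell$ \emph{chains}, each built independently as follows.
\begin{itemize}
\item Draw $\ell$ independent uniform variables $u_1,\dots,u_\ell$, called the \emph{slots}. Put $w_0=v$ and create new nodes $w_1,\dots,w_\ell$.
\item For each $1\le i\le\ell$, create a \emph{block}, which is a complete bipartite graph on new sets $L,R$ of size $B$. Join $w_{i-1}$ and $w_i$ to all of $R$, and join $u_i$ to all of $L$. The block's \emph{left side} is $L\cup\{w_{i-1},w_i\}$ and its \emph{right side} is $R\cup\{u_i\}$.
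\end{itemize}
This uses $O(N\log N)$ nodes. The remaining nodes are \emph{anchors}, and they form a clique. The last node $w_\ell$ of each chain is joined to $J$ anchors used by no other chain. These $J$ edges form the \emph{link} of the chain. The graph is simple and connected.

\begin{lemma}\label{recover}
If $\rho=0$ or $\rho\ge n^{-1/3}$, then $\EE P^*(\G)\to1$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, every label fills at least a $1/(2k)$ fraction of each $L$, each $R$ and the anchors. Two left nodes report different values to a node of $R$ with probability $2p(1-p)$ if $f$ agrees on the two edges, and with probability $2p(1-p)+(1-2p)^2$ otherwise. Since the rows of $f$ are distinct and $C_B$ is large, Hoeffding's inequality shows that counting disagreements sorts both sides of every block into their label classes, with probability $1-o(1)$. Majority votes then give the value of $f$ between any two classes.

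In the same way, the anchor labels are found up to an automorphism $\alpha$. If $\rho\ge n^{-1/3}$, the most frequent node observation in each class identifies its label. If $\rho=0$, we regard $\alpha\circ\y^*$ as the truth.

Call a labeling a \emph{candidate} if it agrees with $\y^*$ on the anchors and, on each block, is obtained from $\y^*$ by applying some $g$ to the left side and $\bar g$ to the right side. By Lemma~\ref{aut}, the steps above determine the set of candidates. We output the one that maximizes the likelihood of the link observations.

Condition on the labels of the variables. By Fact~\ref{gate}, a candidate is determined by the displacements $d(v)$ of the variables. Fix a displacement vector $d$ with $r\ge1$ nonzero entries. For each chain, let $Z=0$ if $d$ does not extend consistently along it. Otherwise let $Z=\theta^h$, where $h$ counts the link edges on which displacing $w_\ell$ changes $f$. By the Chernoff bound, the probability that $d$ gives a candidate at least as likely as $\y^*$ is at most $\EE\prod Z=\prod\EE Z$.

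Consider a chain whose owner is displaced. If $d(w_{i-1})\ne0$ and $d(u_i)=0$, then the vector $g$ of block $i$ is nonzero, so Fact~\ref{gate} forces $d(w_i)\ne0$. Hence $d(w_\ell)=0$ requires a displaced slot, which has probability at most $\ell r/N$. It also requires $d(w_i)=0$, where $u_i$ is the last displaced slot. The vector $g$ of that block is nonzero and does not depend on the label of $w_i$. It fixes the lines of at most one slope and no point, so $d(w_i)=0$ has probability at most $1/2$. If $d(w_\ell)\ne0$, then averaging over the anchor labels bounds the mean of $Z$ by $(1-(1-\theta)/k)^J\le N^{-b'}$.

With $a_r=\min\{1/2,\ell r/N\}$, the probability of choosing a wrong candidate is therefore at most
\[
\sum_{r=1}^N\Big[\frac{15eN}{r}\big(a_r+N^{-b'}\big)^\ell\Big]^r .
\]
We have $(a+a')^\ell\le(1.2a)^\ell+(6a')^\ell$ and $Na_r/r\le\ell$. So the bracket is at most
\[
22e\ell(0.6)^{\ell-2}a_r+15eN(6N^{-b'})^\ell\le a_r+o(1)
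\]
for large $\ell$, uniformly in $r$. The sum tends to zero by dominated convergence.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{a3}

Assume that $0\le\rho\le\kappa/\sqrt{\log N}$.

\subsubsection{Node Observations as Rare Disclosures}

We replace weak observations by rare complete disclosures, an idea used in leakage-resilient cryptography \citep{ddf}. Give each variable and each node $w_i$ with $i\ge1$ a coin that shows heads with probability $\rho$. The node reports its label on heads and a uniform label on tails.

For a labeling $a$ of the set $L\cup R$ of a block, let $\mu_a$ be the law of its node observations. A single observation has $\chi^2$-divergence at most $k\rho^2$ from the uniform law. By Pinsker's inequality, $\mu_a$ is within total variation distance $\rho\sqrt{Bk}$ of uniform. The orbit of $a$ under the maps $(g,\bar g)$ has at most $16$ elements. So the pointwise minimum of their laws has mass at least $1-16\rho\sqrt{Bk}$, which is at least $1-\eta$ for small $\kappa$.

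Let $Q$ be this minimum, normalized. Then $\mu_a=(1-\eta)Q+\eta Q_a$ for some law $Q_a$, and $Q$ depends only on the orbit. Give the block a coin that shows heads with probability $\eta$. Its observations are drawn from $Q_a$ on heads and from $Q$ on tails. All coins are independent of each other, of the graph and of the labels.

\subsubsection{The Surviving Variables}

A chain is \emph{spoiled} if any of the following holds:
\begin{itemize}
\item one of $w_0,\dots,w_\ell,u_1,\dots,u_\ell$ is labeled by a point;
\item the coin of one of its blocks, or of one of $w_1,\dots,w_\ell$, shows heads;
\item more than $64b\log N$ of its anchors are labeled by points.
\end{itemize}
This has probability at most $5\ell\eta+o(1)$.

Split $\{1,\dots,\ell\}$ into consecutive \emph{windows} of length $31$. Let $U$ be a set of variables labeled by lines of slope $0$. A window $\{i,\dots,i+30\}$ of a chain is \emph{$U$-full} if
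\begin{itemize}
\item $w_i,\dots,w_{i+30}$ are lines with alternating slopes $0,\omega,0,\dots,0$;
\item $u_{i+1},u_{i+11},u_{i+21}$ are lines of slope $\omega$;
\item the other $27$ slots among $u_{i+1},\dots,u_{i+30}$ belong to $U$.
\end{itemize}

Let $U_0$ consist of the variables that are lines of slope $0$ and whose coins show tails. Start with $U=U_0$. While some chain has its owner or a slot in $U$ and is either spoiled or without a $U$-full window, \emph{discard} the first such chain by removing its owner and slots from $U$. This changes only $U$, not the graph. From now on $U$ denotes the final set.

\begin{lemma}\label{peel}
For large $N$, we have $|U|\ge N/4$ with probability at least $0.98$. Moreover, condition on the kinds of all labels, the anchor labels, the coins, the set $U$, the positions of the slots that lie in $U$, and the values of all other slots. Then the slots that lie in $U$ are independent and uniform on $U$.
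\end{lemma}

\begin{proof}
Discarded chains have no slot in $U$. Replacing a slot in $U$ by another element of $U$ therefore changes no step of the procedure. This proves the second claim.

With probability $1-o(1)$, both $U_0$ and the set of variables of slope $\omega$ have size at least $N/3$. Given such variable labels and coins, the windows are independently $U_0$-full with probability at least $3^{-61}$. Put $\gamma_0=3^{-61}/62$. Call a chain \emph{poor} if it is spoiled or has fewer than $\gamma_0\ell$ windows that are $U_0$-full. A chain is poor with probability at most $5\ell\eta+e^{-\gamma_0\ell/4}+o(1)$.

Choose an absolute constant $\zeta\in(0,1/24]$ with $2(2\zeta)^{\gamma_0/4}\le1/e$, and let $M=\lceil\zeta N/(\ell+1)\rceil$. For large $\ell$ and then large $T$, the expected number of poor chains is at most $M/200$. So at most $M/2$ chains are poor, with probability at least $0.99$.

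Suppose that this holds and that at least $M$ chains are discarded. Consider the first $M$ of them. Each one that is not poor has lost a slot from every $U_0$-full window to an earlier discarded chain. Hence at least $\gamma_0\ell M/2$ of their slots hold a variable that also occurs in another of these chains. List their owners, and then their slots in a fixed order. At least $\gamma_0\ell M/4$ slots repeat an earlier entry.

For a fixed set of $M$ chains, each slot repeats an earlier entry with conditional probability at most $(\ell+1)M/N\le2\zeta$. So this many repetitions occur with probability at most $2^{\ell M}(2\zeta)^{\gamma_0\ell M/4}\le e^{-\ell M}$. There are at most $(e\ell N/M)^M\le e^{\ell M/2}$ such sets. Thus, with probability at least $0.99-o(1)$, fewer than $M$ chains are discarded and $|U|\ge N/3-2\zeta N\ge N/4$.
\end{proof}

\subsubsection{The Reduction}

\begin{lemma}\label{reduce}
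If an algorithm with running time $t$ succeeds on the random graph $\G$ with probability at least $0.4$, and $N$ is large, then a circuit of size $(tn)^{O(1)}$ solves sparse LPN in dimension $N$.
\end{lemma}

\begin{proof}
Identify the variables with the coordinates of the secret $\pmb s$, and split the samples into three batches of nearly equal size. Draw the graph, a uniform labeling $\y^\circ$ and the coins, and compute $U$. Call a chain \emph{active} if its owner or one of its slots is in $U$. An active chain is unspoiled and has a $U$-full window.

\emph{The hidden labeling.}
Set $d(v)=s_v$ for $v\in U$ and $d(v)=0$ for the other variables. Along an active chain, Fact~\ref{gate} extends $d$ uniquely to the blocks and to the nodes $w_i$. The other chains and the anchors are not displaced. Let $\y^*$ be $\y^\circ$ displaced in this way. We do not know $\y^*$, but we will generate observations for it.

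By \eqref{gateeq}, on an active chain $d(w_\ell)$ is a linear combination of the secret bits of those of its owner and slots that lie in $U$. The coefficients depend only on slopes. In a $U$-full window, a step with slot $u\in U$ maps $x$ to $x+\omega s_u$, and each of the three steps with a slot of slope $\omega$ maps $x$ to $\omega x$. Later steps multiply all these terms by a common nonzero factor. So each of the three nonzero elements of $\FF_4$ is the coefficient of at least nine slots in $U$.

\emph{Inserting the samples.}
Fix an active chain with owner $v$, and fix a nonzero coefficient. Let $h\ge9$ be the number of slots in $U$ with this coefficient. Let $o=1$ if $v\in U$ and $v$ has this coefficient as the owner, and let $o=0$ otherwise. Every integer from $6$ on is a sum of threes and fours. Hence $h=3i+2j$ for some $i,j\ge0$ with $j\equiv o\pmod2$.

From the first batch, take $i$ unused samples with all indices in $U$. From the second batch, take $j$ unused samples with first index $v$ and the other two indices in $U$. Overwrite the $h$ slots with the $3i$ indices of the former and the $2j$ remaining indices of the latter. The sum of the sample bits is then the sum of the secret bits with this coefficient, plus noise.

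Do this for every active chain and all three coefficients, and define $\y^*$ using the new slots. For each active chain we learn $d(w_\ell)+\xi$. The errors $\xi\in\FF_4$ are independent, their laws are known, and $\PP(\xi\ne0)\le\ell N^{-\delta}$.

Suppose for now that the batches never run out. By Lemma~\ref{peel}, the graph, the kinds, the anchor labels and the coins keep their joint law. Given these and $\pmb s$, the labeling $\y^*$ outside the anchors is uniform among those with the given kinds, because the same is true of $\y^\circ$. So the graph, $\y^*$ and the coins have the law required by the model.

\emph{Generating the observations.}
By Lemma~\ref{aut}, every edge outside the links of active chains has the same law under $\y^*$ as under $\y^\circ$. So does every node observation, given the coins. Indeed, anchors and the nodes and blocks with heads are not displaced, and the laws used on tails are invariant under displacement. We generate all these observations from $\y^\circ$.

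For the link of an active chain, let $P_x$ be the law of its observations when $d(w_\ell)=x$. Only the edges to points depend on $x$. As the chain is unspoiled, the choice of $b$ gives $P_{x'}\le N^{\delta/2}P_x$ pointwise for all $x,x'$. Let $E$ be the $4\times4$ stochastic matrix with entries $\PP(\xi=x+x')$. The absolute row sums of $E-I$ are at most $2\ell N^{-\delta}$, so those of $E^{-1}-I$ are at most $4\ell N^{-\delta}$. Therefore
\[
\widetilde P_x:=\sum_{x'}(E^{-1})_{xx'}P_{x'}\ \ge\ (1-4\ell N^{-\delta/2})P_x\ \ge\ 0,
\]
and $\widetilde P_x$ has mass one. We draw the link observations from $\widetilde P_{d(w_\ell)+\xi}$. Averaged over $\xi$, their law is exactly $P_{d(w_\ell)}$.

\emph{Reading the secret.}
Run the algorithm on this instance. If $\rho=0$, undo the automorphism using the known anchor labels, which include every label with probability $1-o(1)$. When the algorithm succeeds, comparing $\y^*$ with $\y^\circ$ gives $\pmb s$ on $U$. For $v\notin U$, take a majority vote over the samples of the third batch with first index $v$ and the other two indices in $U$.

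If $|U|\ge N/4$, the expected number of such samples for a given $v$ in a given batch is at least $6\log N$. With probability $1-o(1)$, all these counts exceed $\log N$, no batch runs out, and all majority votes are correct. We thus find $\pmb s$ with probability at least $0.4-0.02-o(1)>1/3$.

The laws for blocks and links have $N^{O(1)}$ outcomes, so they can be sampled to within negligible error in polynomial time. Fixing the best choice of the random bits gives the circuit.
\end{proof}

By Lemma~\ref{recover} and Markov's inequality, the random graph has $P^*(\G)=1-o(1)$ with probability $1-o(1)$. An algorithm that succeeds with probability at least $1/2$ on all these graphs satisfies the hypothesis of Lemma~\ref{reduce}. It remains to choose $N$ so that the resulting circuit contradicts Assumption~\ref{lpn}.

For Theorem~\ref{thm1} and the first part of Theorem~\ref{thm2}, take $N=\lfloor n^{\kappa^2}\rfloor$ and $\gamma=\delta\kappa^2/2$. For the second part of Theorem~\ref{thm2}, take $N=\lfloor\exp(\kappa^2\rho^{-2})\rfloor$, the same $\gamma$, and $C=1/\gamma$. In the range \eqref{range}, we have $N^2\le n$, and both $\log t$ and $\log n$ are at most $\exp(\gamma\rho^{-2})=O(N^{\delta/2})$. The circuit therefore has size less than $2^{N^\delta}$. \qed

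\subsection{Proof of Theorem \ref{thm3}}\label{a4}

Let $\pi$ be the posterior law of $\y^*$, and let $\mathcal L=\log\pi$. Up to an additive constant, $\mathcal L$ is a sum of known node and edge terms. Let $\mathcal B$ be the event that the output of the algorithm does not maximize $\pi$. The success probability falls short of $P^*(\G)$ by at most
\begin{equation}\label{loss}
\EE\big[\mathbb I[\mathcal B]\max\pi\big]\le\epsilon+\PP\big(\mathcal B,\ \pi(\y^*)=\max\pi\ge\epsilon\big).
\end{equation}
We bound the last probability by $2\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ then proves the theorem.

\subsubsection{Votes}

During the algorithm, some nodes $u$ are \emph{pinned} to labels $y_u$ and the others are \emph{free}. Let $\Gamma(v)$ be the set of free neighbors of $v$, and let $\Gamma[S]=S\cup\bigcup_{v\in S}\Gamma(v)$. The \emph{effective degree} of a free node is
\[
D_v=|\Gamma(v)|+\min_{a\ne a'}\big|\{\text{pinned neighbors }u:\ F(a,y_u)\ne F(a',y_u)\}\big|.
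\]
Put $h(a,x,b)=xF(a,b)-F(a,b)^2/2$. The \emph{vote} $z_v$ is a label $a$ that maximizes the sum, over the neighbors $u$ of $v$, of the scores
\[
\rho\,h(a,X_{uv},y_u)\quad(u\text{ pinned}),\qquad
h(a,X_{uv},c_u)-\frac{1-\rho}{k}\sum_{b\in\Sigma}h(a,X_{uv},b)\quad(u\text{ free}).
\]
All ties in the algorithm are broken by a fixed order.

\begin{lemma}\label{vote}
There are $\gamma_1,\gamma_2\in(0,1)$, depending only on $F$, with the following property. Pin a fixed set of nodes to their true labels, and condition on these labels. Let $v_1,\dots,v_j$ be distinct free nodes with
\[
|\Gamma(v_i)\cap\Gamma[\{v_1,\dots,v_{i-1}\}]|\le\gamma_1\rho D_{v_i}\quad\text{for all }i.
\]
Then all their votes are wrong with probability at most $\prod_ik\exp(-\gamma_2\rho^2D_{v_i})$.
\end{lemma}

\begin{proof}
Let $\gamma\le1$ be the least nonzero value of $(F(a,b)-F(a',b))^2/(2k)$, and put $\gamma_1=\gamma/24$. Fix $v=v_i$, and let $Y$ be the intersection in the statement. Condition on $y_v^*$, on the labels and node observations in $\Gamma[\{v_1,\dots,v_{i-1}\}]$, and on the edge observations at $v_1,\dots,v_{i-1}$. This determines whether the earlier votes are wrong.

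For $a\ne y_v^*$, let $\Delta_u\in[-6,6]$ be the score that $u$ gives to $y_v^*$ minus the score that it gives to $a$. The variables $\Delta_u$ with $u\notin Y$ are conditionally independent. Given also $y_u^*=b$, the mean of $\Delta_u$ is $\rho(F(y_v^*,b)-F(a,b))^2/2$.

A pinned neighbor that does not distinguish the two labels has $\Delta_u=0$. Each of the other $m\ge D_v/2$ neighbors outside $Y$ has $\EE\Delta_u\ge\gamma\rho$; for free neighbors, this uses that their labels are uniform. If $z_v=a$, these $m$ terms sum to at most $6|Y|\le\gamma\rho m/2$. By Hoeffding's inequality, this has probability at most $\exp(-\gamma^2\rho^2m/288)$. Take $\gamma_2=\gamma^2/576$, sum over $a$, and multiply over $i$.
\end{proof}

\subsubsection{First Phase: Pinning}

Let $C_1$ be a large constant, and put $\Lambda=\lceil(C_1+k+2)/(\gamma_2\rho^2)\rceil$. Let
\[
D_0=\big\lceil C_2\big(\rho^{-2}\log(2/\rho)+\log(1/\epsilon)\big)\big\rceil,
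\]
where $C_2$ is so large that $D_0\ge\max\{\Lambda,5,\log(4/\epsilon)\}$ and
\begin{equation}\label{dzero}
2kD^{97}\le\exp(\gamma_2\rho^2D/6)\qquad\text{for all }D\ge D_0.
\end{equation}
Start with all nodes free, and apply the following rules until neither applies.
\begin{enumerate}
\item[(a)] If some free node $v$ has $D_v\le D_0$, branch over its $k$ labels and pin it.
\item[(b)] Otherwise, if adjacent free nodes $u,v$ have $D_u>\Lambda D_v$, pin $u$ to its vote. We call $D_v$ the \emph{level} of this step.
\end{enumerate}
A branch is abandoned if it uses rule (a) more than $e^{C_1D_0}$ times.

The \emph{ideal run} follows the same rules, but always pins a node to its true label and is never abandoned. Its choices depend only on the labels already pinned. Given its history, the free labels are therefore independent and uniform, and Lemma~\ref{vote} applies at each of its steps and at its end.

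\begin{lemma}\label{pin}
With probability at least $1-\epsilon$, either $\pi(\y^*)<\epsilon$ or the ideal run is a completed branch of the algorithm.
\end{lemma}

\begin{proof}
Fix an integer $D\ge D_0$. Call a node \emph{low} if, at some time in the ideal run, it is free with effective degree at most $D$. At the first such time, choose a pair $(a_v,a_v')$ that attains the minimum in $D_v$. Call the node \emph{ambiguous} if $y_v^*=a_v$.

Reveal the labels in the order of pinning, followed by those of the nodes that stay free. Each low node is identified as low, with its pair, before its label is revealed. It is thus ambiguous with conditional probability $1/k$. Put $M=\lfloor e^{C_1D}\rfloor$. The probability that there are more than $M$ low nodes but fewer than $M/(2k)$ ambiguous ones is at most $e^{-M/(8k)}\le e^{-D}$.

Order the low nodes by the time at which they become low. Each has at most $D$ later neighbors, since these are still free at that time. So $M/(2k)$ ambiguous nodes contain an independent set $I$ with $|I|\ge M/(2k(D+1))$. Changing the label of $v\in I$ to $a_v'$ affects at most $D$ edge factors and one node factor of $\pi$. It multiplies $\pi$ by at least $e^{-C_0(D+1)}$, where $C_0$ depends only on $F$ and $\bar\rho$. Summing over the subsets of $I$ gives
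\[
\pi(\y^*)\le\big(1+e^{-C_0(D+1)}\big)^{-|I|}<e^{-D}\le\epsilon
\]
for large $C_1$. Hence, except with probability $e^{-D}$, either $\pi(\y^*)<\epsilon$ or there are at most $M$ low nodes.

A low node plays the role of $v$ in at most $D$ steps of level $D$. So $M$ low nodes account for at most $DM$ such steps. By Lemma~\ref{vote}, the probability of a wrong vote in one of the first $DM$ steps of level $D$ is at most $DMk\exp(-\gamma_2\rho^2\Lambda D)\le e^{-D}$.

The exceptional probabilities sum to $\sum_{D\ge D_0}2e^{-D}\le\epsilon$. Outside these events, if $\pi(\y^*)\ge\epsilon$, then every vote used by rule (b) is correct, and the case $D=D_0$ shows that rule (a) is used at most $e^{C_1D_0}$ times.
\end{proof}

\subsubsection{The Wrong Votes Form Small Clusters}

Consider a completed branch, and work in the graph induced by its free nodes. There $D_v>D_0$ for all $v$, and $D_u\le\Lambda D_v$ for adjacent $u,v$. For a set $S$ of free nodes, define
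\[
w(S)=\sum_{v\in S}D_v,\qquad
\cl(S)=S\cup\{u\text{ free}:\ |\Gamma(u)\cap\Gamma[S]|>\gamma_1\rho D_u\}.
\]
The set $\cl(S)$ increases with $S$ and lies within distance $2$ of $S$. We have $|\Gamma[S]|\le2w(S)$, and $\sum_{u\in\Gamma(x)}1/D_u\le\Lambda$ for every free $x$. Therefore
\begin{equation}\label{closure}
|\cl(S)|\le|S|+\sum_{x\in\Gamma[S]}\sum_{u\in\Gamma(x)}\frac1{\gamma_1\rho D_u}\le\frac{3\Lambda w(S)}{\gamma_1\rho}.
\end{equation}

Call two distinct nodes \emph{close} if their distance is at most $5$. A \emph{cluster} is a nonempty set that is connected under this relation. At most $5\Lambda^{10}D_v^5\le D_v^{16}$ nodes $u$ are close to $v$, and each has $D_v\le\Lambda^5D_u\le D_u^6$. With $x_u=D_u^{-97}$, it follows that the sum of $x_u$ over the nodes close to $v$ is at most $1/D_0\le1/e$.

Consider trees rooted at $v$ whose edges join close nodes. By induction on their depth, the sum of $\prod x_u$ over these trees is at most $x_v\prod_{u\text{ close to }v}(1+ex_u)\le ex_v$. Hence
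\begin{equation}\label{trees}
\sum_{K\text{ a cluster}}\ \prod_{u\in K}x_u\le n.
\end{equation}
Put $W=6\log(n/\epsilon)/(\gamma_2\rho^2)$. Since $x_u\ge e^{-D_u}$ by \eqref{dzero}, there are at most $ne^W$ clusters with $w(K)\le W$. They can be listed by adding one node at a time.

The next lemma combines a greedy selection in the style of \citet{kw} with the cluster counting used for decoding thresholds by \citet{kp}.

\begin{lemma}\label{sparse}
At the end of the ideal run, with probability at least $1-\epsilon$, there is a set $S^*$ with the following two properties. Every free node with a wrong vote lies in $\cl(S^*)$. Every cluster $K$ with $w(K)\le3w(K\cap S^*)$ has $w(K)\le W$.
\end{lemma}

\begin{proof}
Start with $S^*=\emptyset$. Scan the free nodes with wrong votes in a fixed order, and add a node to $S^*$ unless it already lies in $\cl(S^*)$. This gives the first property.

Every subset of $S^*$, taken in this order, satisfies the hypothesis of Lemma~\ref{vote}. So $\PP(S\subseteq S^*)\le k^{|S|}e^{-\gamma_2\rho^2w(S)}$ for every fixed $S$. By \eqref{dzero}, a fixed cluster $K$ has $w(K)\le3w(K\cap S^*)$ with probability at most
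\[
(2k)^{|K|}e^{-\gamma_2\rho^2w(K)/3}\le e^{-\gamma_2\rho^2w(K)/6}\prod_{u\in K}x_u.
\]
By \eqref{trees}, the sum over clusters with $w(K)>W$ is at most $\epsilon$.
\end{proof}

\subsubsection{Second Phase: Following the Penalized Maximizer}

A \emph{state} is a pair $(S,\sigma)$, where $S$ is a set of free nodes and $\sigma$ is a labeling that agrees with the pinned labels and with the votes of the free nodes outside $\cl(S)$. A \emph{move} chooses a cluster $K$ with $w(K)\le W$, and changes $S$ inside $K$ and $\sigma$ inside $\cl(K)$ so as to produce another state. Write $\Delta\mathcal L$ and $\Delta w$ for the changes in $\mathcal L(\sigma)$ and $w(S)$.

On each completed branch, start from the unique state with $S=\emptyset$. Among the moves with $\Delta\mathcal L>0$ and $\Delta w>0$, apply one that maximizes $\Delta\mathcal L/\Delta w$. Repeat until there is no such move. This takes at most $n^2$ steps, because $w$ is an integer bounded by $n^2$. The algorithm outputs the most likely final labeling over all completed branches, or an arbitrary labeling if there are none.

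Tracing an optimum as a penalty varies is a classical device \citep{es}. Here Lemma~\ref{sparse} makes each step of the trace a local search.

\begin{lemma}\label{path}
Suppose that $\y^*$ maximizes $\mathcal L$ and that the set $S^*$ of Lemma~\ref{sparse} exists. Then the second phase, applied to the ideal run, ends at a maximizer of $\mathcal L$.
\end{lemma}

\begin{proof}
The pair $(S^*,\y^*)$ is a state. For $\mu>0$, call a state \emph{$\mu$-optimal} if it maximizes $\mathcal L(\sigma)-\mu w(S)$ over all states.

Let $(S,\sigma)$ and $(S',\sigma')$ be $\mu$-optimal, and split $S\cup S'\cup S^*$ into maximal clusters. These are at distance at least $6$ from one another. So their closures are disjoint and have no edges between them, and the closure of any subset of their union can be computed cluster by cluster. We may therefore choose, separately for each cluster $K$, any of the three states on $K$ and $\cl(K)$. The result is a state, and both $\mathcal L$ and $w$ change additively over the clusters.

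Since $\y^*$ maximizes $\mathcal L$, replacing $\sigma$ by $\y^*$ on $\cl(K)$ does not decrease $\mathcal L$. By $\mu$-optimality, $w(S\cap K)\le w(S^*\cap K)$, and the same holds for $S'$. Thus $w(K)\le3w(K\cap S^*)$, and so
\begin{equation}\label{small}
w(K)\le W\quad\text{for every maximal cluster }K\text{ of }S\cup S'\cup S^*.
\end{equation}

The initial state is $\mu$-optimal for large $\mu$. Suppose that the current state $(S,\sigma)$ is $\mu$-optimal and does not maximize $\mathcal L$. Relative to it, every state with $\Delta\mathcal L>0$ has $\Delta w>0$. Let $\mu'\in(0,\mu]$ be the largest ratio $\Delta\mathcal L/\Delta w$ among these states, attained at $(S',\sigma')$. Every state satisfies $\Delta\mathcal L\le\mu'\Delta w$. For $\Delta w>0$ this follows from the choice of $\mu'$, and for $\Delta w\le0$ it follows from $\Delta\mathcal L\le\mu\Delta w$. So both $(S,\sigma)$ and $(S',\sigma')$ are $\mu'$-optimal.

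Switching a single maximal cluster from the first state to the second has $\Delta\mathcal L-\mu'\Delta w\le0$. These quantities sum to zero, so all of them vanish. At least one switch has $\Delta\mathcal L>0$, and it is a move by \eqref{small}. The algorithm therefore applies a move of ratio $\mu'$, and it reaches a $\mu'$-optimal state. By induction, it can stop only at a maximizer of $\mathcal L$.
\end{proof}

Lemmas~\ref{pin}--\ref{path} bound the last probability in \eqref{loss} by $2\epsilon$. By \eqref{closure}, each step of the second phase examines at most
\[
ne^W\,2^W\,k^{3\Lambda W/(\gamma_1\rho)}=(n/\epsilon)^{O(\rho^{-5})}
\]
moves. There are at most $k^{e^{C_1D_0}+1}$ branches. For large $C$, the inequality $xy\le x^2+y^2$ bounds the logarithm of the number of branches, plus $O(\rho^{-5}\log(1/\epsilon))$, by $(2/\rho)^{C\rho^{-2}}+\epsilon^{-C}$. This gives the stated running time. \qed

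\end{document}
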